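# Sparse Approximation of White Noise: Error Bounds Beyond Subspace Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

How well can a white Gaussian vector in $\mathbb R^N$ be approximated with $K$ vectors from an $M$-element frame? The rate–distortion bound of Fletcher, Rangan, Goyal and Ramchandran, like its later refinements, uses only the number and dimension of the available subspaces. This paper gives a lower bound that also uses the way these subspaces are nested. In high dimensions it strictly exceeds every bound of the earlier type, at every fixed sparsity $K/N\in(0,1)$ and redundancy $M/N\ge1$.

We also construct frames that nearly meet the new bound at high redundancy. This determines the leading constant of the optimal error and the exponent of the second-order term. For $K/N$ bounded away from one, the original bound turns out to be asymptotically exact if and only if $M/K\to\infty$.

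**Keywords:** beta distribution, denoising, frames, Janson's inequality, rate–distortion, sparse approximation

## 1 Introduction

### 1.1 Approximating White Noise with a Frame

Let $1\le K<N\le M$ and $\Phi=\{\varphi_i\}_{i=1}^M\subset\mathbb R^N$. Write $P_S$ for the orthogonal projection onto $V_S=\operatorname{span}\{\varphi_i:i\in S\}$. For $d\sim\mathcal N(0,\sigma^2I_N)$, define
$$
D(\Phi)=\frac1{N\sigma^2}\,\mathbf E\min_{|S|=K}\|d-P_Sd\|^2,\qquad D^*=\inf_\Phi D(\Phi).
$$
We do not require $\Phi$ to span. This leaves the infimum unchanged, because spanning families are dense and $D$ is upper semicontinuous.

Logarithms are natural, and throughout
$$
\alpha=\frac KN,\quad \rho=\frac MN,\quad p=\frac KM,\quad a=\frac{\alpha}{1-\alpha},\quad r=\frac{N-K}2,\quad J=\binom MK .
$$
Theorem 1 of Fletcher, Rangan, Goyal and Ramchandran [3] states that
$$
D^*\ge D_{\rm RD}:=(1-\alpha)\,\alpha^a J^{-1/r}.\tag{1}
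$$
Our aim is to improve (1) and to find out how much further improvement is possible.

### 1.2 Connection to Denoising

Suppose that $x$ is estimated from $y=x+d$ by the best $K$-term approximation of $y$. At low signal-to-noise ratio, $D(\Phi)$ is the fraction of the noise that this estimator rejects (see Section 3.3). A lower bound on $D^*$ thus guarantees noise rejection for every frame. An upper bound shows how severely a frame of a given size can overfit.

### 1.3 Related Work

Akçakaya and Tarokh [1] obtained a bound similar to (1), over the complex field, by adding the areas of the spherical caps around the $J$ subspaces. Mulayoff and Michaeli [7] used the real version of this union bound. Jeong and Kim [6] showed that (1) is asymptotically tight for bounded $K$ and exponentially large $M$. All of these lower bounds hold for $J$ arbitrary subspaces of dimension $K$. We call such bounds *counting bounds*.

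For $K$ proportional to $N$, the closest upper bound is that of [7], which uses block-diagonal frames with one selected vector per block. When $N/K$ is an integer it has the correct exponent, but it leaves a factor of order $N/K$ in the required redundancy. Nakanishi-Ohno *et al.* [8] studied Gaussian frames in this regime by the nonrigorous replica method.

Our proofs borrow several ideas. The lower bound uses the double counting familiar from covering designs. The reduction to orthogonal blocks comes from [7]. Second-moment and correlation inequalities were applied to sparse regression codes in [9]. Discarding atypical solutions before taking a second moment is used in [10] and, for regression on pure noise, by Gamarnik and Zadik [4]. In these three works the nonzero coefficients are prescribed, whereas here they are free.

### 1.4 Preview of Results

For fixed $\alpha$ and $\rho$, the best possible counting bound has a limit $\delta=\delta(\alpha,\rho)$ as $N\to\infty$. It is computed in Section 2. Section 3 shows that in every dimension
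$$
D^*\ge\delta+2(a\delta)^{3/2}.
$$
Section 4 gives a nearly matching construction. Put
$$
D_0=(1-\alpha)\,\alpha^a\left(\frac{\alpha}{e\rho}\right)^{2a},\qquad \gamma=\min(1,a).\tag{2}
$$
For fixed $\alpha\in(0,1)$, as $\rho\to\infty$ with $N\ge\rho^\gamma$, the two results combine to give
$$
D^*=D_0\left(1+\rho^{-\gamma+o(1)}\right).
$$
For $\alpha<1/2$, the counting limit $\delta$ has the wrong second-order exponent, and the new bound has the right one.

## 2 Preliminary Computations

For a unit vector $z$, let $R_S=\|z-P_Sz\|^2$ and $R=\min_{|S|=K}R_S$. The length and direction of $d$ are independent, so $D(\Phi)=\mathbf ER$ with $z$ uniform on the sphere. If $\dim V_S=K$, then $R_S\sim\mathrm{Beta}(r,K/2)$.

Let $F_{b,c}$ be the distribution function of $\mathrm{Beta}(b,c)$, and let $\beta(b,c)$ be the beta function. The value $F_{b,c}(t)$ is nondecreasing in $c$. Bounding the density gives
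$$
F_{b,c}(t)\ge\frac{(1-t)^c\,t^b}{b\,\beta(b,c)}\quad(0\le t\le1),\qquad
F_{b,c}(t)\le\frac{t^b}{b\,\beta(b,c)}\quad(c\ge1,\ t\ge0).\tag{3}
$$
By Stirling's formula, uniformly for $\alpha$ bounded away from one,
$$
\bigl(r\beta(r,K/2)\bigr)^{1/r}=(1-\alpha)\,\alpha^a\,e^{O((\log N)/N)}.\tag{4}
$$

Let $D_{\rm sub}$ be the infimum of the normalized error over all collections of $J$ subspaces of dimension $K$. Then $D_{\rm sub}\le D^*$, and no counting bound can exceed $D_{\rm sub}$. The union bound and a choice of $J$ independent random subspaces give, respectively,
$$
\int_0^1\bigl(1-JF_{r,K/2}(t)\bigr)_+dt\;\le\;D_{\rm sub}\;\le\;\int_0^1\bigl(1-F_{r,K/2}(t)\bigr)^Jdt.\tag{5}
$$

Put $h=\rho H(p)$, where $H$ is the binary entropy. On $(0,1-\alpha)$, the function $t(1-t)^a$ increases from $0$ to $(1-\alpha)\alpha^a$. Define $\delta$ as the solution in this interval of
$$
\delta(1-\delta)^a=(1-\alpha)\,\alpha^a e^{-2h/(1-\alpha)}.\tag{6}
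$$

Now let $N\to\infty$ while $(\alpha,\rho)$ converges in $(0,1)\times[1,\infty)$. For $t<1-\alpha$, Laplace's method and (4) show that
$$
\bigl(JF_{r,K/2}(t)\bigr)^{1/r}\longrightarrow\frac{t(1-t)^a}{\delta(1-\delta)^a}.
$$
Both integrands in (5) therefore tend to $1$ for $t<\delta$ and to $0$ for $t>\delta$. Hence
$$
D_{\rm sub}\to\delta,\qquad\text{while}\qquad D_{\rm RD}\to\delta(1-\delta)^a.\tag{7}
$$

## 3 Nested Subspace Analysis

### 3.1 Lower Bound for an Arbitrary Frame

If $K$ frame vectors approximate $d$ well, then so does every larger set that contains them. A single good subset thus forces many good subsets of larger size, and a first-moment count limits how many of those there can be.

**Theorem 1** *Every family $\Phi$ of $M$ vectors in $\mathbb R^N$ satisfies the following.*

*(a) For each integer $L$ with $K\le L<N$,*
$$
D(\Phi)\ge\int_0^1\left(1-\frac{J}{\binom LK}\,F_{(N-L)/2,\,L/2}(t)\right)_+dt.
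$$

*(b) For each $u\in(0,1-p]$,*
$$
D(\Phi)\ge\frac{e^{-2h}\left(\frac u{1-u}\right)^{2\alpha}-u^2}{1-u^2}.\tag{8}
$$

*(c) With $\delta$ defined by (6),*
$$
D(\Phi)\ge\delta+2(a\delta)^{3/2}.\tag{9}
$$

*Proof:* See Appendix A.

The choice $L=K$ in (a) is the cap bound on the left of (5), so (a) is never weaker than that bound. Parts (b) and (c) hold in every dimension and depend only on $\alpha$ and $\rho$. No assumption is made on the coherence or conditioning of the frame.

### 3.2 Comparison to Counting Bounds

The table evaluates (8) at the listed values of $u$. The last column is the gain over the limit of the best possible counting bound.

| $\alpha$ | $\rho$ | limit of (1) | $\delta$ | bound (8) | $u$ | gain |
|---|---|---|---|---|---|---|
| 1/4 | 1 | 0.1055 | 0.1096 | 0.1347 | 0.30 | 23% |
| 1/2 | 1 | 0.01563 | 0.01588 | 0.02343 | 0.20 | 48% |
| 3/4 | 1 | 0.001173 | 0.001177 | 0.002048 | 0.10 | 74% |
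| 1/4 | 2 | 0.0633 | 0.0648 | 0.0738 | 0.19 | 14% |
| 1/2 | 2 | 0.002781 | 0.002789 | 0.003143 | 0.06 | 13% |

The relative gain falls as the redundancy grows. Section 4 shows that it must tend to zero.

### 3.3 Bound on MSE

Let $\hat x$ be the best $K$-term approximation of $y=x+d$, and let $\mathrm{MSE}=N^{-1}\mathbf E\|\hat x-x\|^2$. The number $\|\hat x\|=\max_S\|P_Sy\|$ is within $\|x\|$ of both $\|\hat x-x\|$ and $\max_S\|P_Sd\|$. The triangle inequality in $L^2$ gives
$$
\left|\sqrt{\mathrm{MSE}}-\sigma\sqrt{1-D(\Phi)}\right|\le\frac{2\|x\|}{\sqrt N}.
$$
Consequently, for every frame and every $x$, and with no unbiasedness assumption,
$$
\lim_{\sigma\to\infty}\frac{\mathrm{MSE}}{\sigma^2}=1-D(\Phi)\le1-\delta-2(a\delta)^{3/2}.
$$

## 4 Random Block Frame Analysis

### 4.1 Random Block Frames

Put $w=p^\gamma$. We divide $\mathbb R^N$ into orthogonal blocks and draw independent uniform vectors in each. Every block contributes on the order of $1/(w\log^3(1/w))$ terms to the approximation. If $K$ is smaller than this, a single block is used.

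This size balances two losses. Small blocks lose through the polynomial factors in Stirling's formula. In large blocks, good subsets occur in clusters, which is the effect behind Theorem 1.

### 4.2 Upper Bound on the Approximation Error

**Theorem 2** *For each $\bar\alpha<1$ there is a constant $C$ such that, whenever $\alpha\le\bar\alpha$,*
$$
D^*\le D_0\left(1+Cw\log^4\frac ew+C\,\frac{\log N}N\right).\tag{10}
$$

*Proof:* See Appendix B.

For comparison, take $\alpha=1/2$ and $p\to0$. Equally spaced lines in two-dimensional blocks, with one term per block as in [7], give error asymptotic to $\pi^2p^2/12$. In high dimensions, Theorem 2 gives $p^2/(4e^2)$, which is smaller by a factor of about $24$.

### 4.3 Asymptotics of the Optimal Error

**Theorem 3**

*(a) Consider any sequence of triples $(N,K,M)$ with $N\to\infty$ and $\limsup K/N<1$. The following are equivalent:*
$$
\text{(i) } M/K\to\infty;\qquad\text{(ii) } D^*/D_{\rm RD}\to1;\qquad\text{(iii) } D^*/D_{\rm sub}\to1.
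$$

*(b) Let $\alpha$ range over a compact subset of $(0,1)$. There are constants $c,C>0$ such that, for all $\rho\ge2$ and $N\ge\rho^\gamma$,*
$$
c\,\rho^{-\gamma}\le\frac{D^*}{D_0}-1\le C\rho^{-\gamma}\log^4\rho.\tag{11}
$$

*Proof:* See Appendix C.

By (a), the subspaces generated by a frame can do as well as unconstrained subspaces exactly when a vanishing fraction of the frame is selected.

For fixed $\alpha$, equation (6) gives $\delta/D_0=1+O(\rho^{-\min(1,2a)})$. For $\alpha<1/2$, this correction is of smaller order than the true one in (11). For $\alpha\le1/2$, (9) and (11) give
$$
D^*-\delta=\delta^{3/2+o(1)}\qquad(\rho\to\infty,\ N\ge\rho^\gamma).
$$
The exponent $3/2$ in Theorem 1 is therefore optimal in this range.

We do not determine the correct power of the logarithm in (11), or the limit of $D^*$ at fixed redundancy.

## A Proof of Theorem 1

*Part (a).* If $R\le t$, then at least $\binom{M-K}{L-K}$ sets $T$ of size $L$ satisfy $R_T\le t$. Each $V_T$ lies in a subspace of dimension $L$. Taking the expected number of such sets gives
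$$
\binom{M-K}{L-K}\Pr(R\le t)\le\binom ML F_{(N-L)/2,\,L/2}(t).
$$
Now use $\binom ML\binom LK=J\binom{M-K}{L-K}$ and integrate $\Pr(R>t)$ over $[0,1]$.

*Part (b).* Take $\sigma=1$. Put $\theta=1-u^2$ and
$$
X=\max_{|S|=K}\|P_Sd\|^2=\|d\|^2(1-R).
$$
Since $\|d\|^2\sim\chi^2_N$ is independent of $R$, Jensen's inequality gives
$$
\mathbf Ee^{\theta X/2}=\mathbf E\,(u^2+\theta R)^{-N/2}\ge\bigl(u^2+\theta D(\Phi)\bigr)^{-N/2}.\tag{12}
$$

Independently of $d$, form a random set $T$ by including each index independently with probability
$$
q=\frac{pu}{(1-p)(1-u)}.
$$
We have $q\le1$ because $u\le1-p$. For fixed $d$, the set $T$ contains a given maximizing subset with probability $q^K$. Thus
$$
q^Ke^{\theta X/2}\le\mathbf E_T\,e^{\theta\|P_Td\|^2/2}.
$$
For fixed $T$, the expectation of $e^{\theta\|P_Td\|^2/2}$ is $u^{-\dim V_T}\le u^{-|T|}$. It follows that
$$
\mathbf Ee^{\theta X/2}\le q^{-K}\left(1-q+\frac qu\right)^M=q^{-K}(1-p)^{-M}=e^{Nh}\left(\frac{1-u}u\right)^K.
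$$
Together with (12), this proves (8).

*Part (c).* Choose $u^2=a\delta/(1-\delta)$, which is less than $1$. By (6),
$$
e^{-2h}u^{2\alpha}=\frac\delta{1-\alpha}=u^2+(1-u^2)\delta.\tag{13}
$$
The right side is at least $u^2$, so
$$
u^{1-\alpha}\le e^{-h}\le(1-p)^{\rho-\alpha}\le(1-p)^{1-\alpha}.
$$
This $u$ is therefore allowed in (b). Substituting (13) into (8) gives
$$
D(\Phi)\ge\delta+\frac\delta{1-\alpha}\cdot\frac{(1-u)^{-2\alpha}-1}{1-u^2}\ge\delta+2au\delta.
$$
Since $u\ge\sqrt{a\delta}$, (9) follows. ∎

For later use, note that (12) also yields (1) for $J$ arbitrary subspaces. For these, $\mathbf Ee^{\theta X/2}\le Ju^{-K}$. Use (6) and (13) with $h$ replaced by $N^{-1}\log J$. The error is then at least the corresponding root of (6), which is at least $D_{\rm RD}$. Since $J\le(e/p)^K$, we have
$$
D_0\le D_{\rm RD}\le D_{\rm sub}\le D^*.\tag{14}
$$

## B Proof of Theorem 2

In this appendix, constants depend only on $\bar\alpha$, and $C$ may change from line to line. Put $\Lambda=\log(1/w)$. Note that $\gamma/a\ge1-\bar\alpha$ and $\alpha^a\ge1/e$.

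If $w$ is bounded below, then so is $D_0$, and (10) follows from $D^*\le1$. We may therefore assume that $\Lambda$ exceeds any required constant. Then
$$
w^C\le D_0\le w^2,\qquad p\le w,\qquad M\ge e^\Lambda.\tag{15}
$$

A *Poisson sample of mean $m$* consists of a $\mathrm{Poisson}(m)$ number of independent uniform unit vectors. We use two lemmas about such samples.

For the first, fix any measurable property of $K$-sets of vectors, and call the sets that have it *good*. For a set $U$ of $K-l$ vectors, define
$$
Y_U=\frac{m^l}{l!}\Pr\bigl(U\cup\{\psi_1,\dots,\psi_l\}\text{ is good}\bigr),
$$
where the $\psi_i$ are new independent uniform vectors. Call a good set $S$ *admissible* if
$$
\sum_{\emptyset\ne U\subsetneq S}Y_U\le2.
$$

**Lemma 1** *If the expected number of admissible sets in a Poisson sample of mean $m$ is $\mu$, then the sample contains no good set with probability at most $e^{-\mu/6}$.*

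*Proof:* We use Janson's inequality [5, Theorem 2.14], in the following form. Retain the elements of a finite set independently, and let $Z$ count the members of a given family of subsets that are wholly retained. Let $\bar\Delta$ be the expected number of ordered pairs of such members that intersect, including equal pairs. Then
$$
\Pr(Z=0)\le\exp\bigl(-(\mathbf EZ)^2/(2\bar\Delta)\bigr).
$$

Assume $\mu>0$. Draw $n$ independent uniform vectors and retain each with probability $m/n$. Conditionally on the $n$ vectors, apply the inequality to the admissible sets.

Let $n\to\infty$. By the law of large numbers for bounded U-statistics, the conditional mean of $Z$ converges in probability to $\mu$. Likewise $\bar\Delta$ converges in probability. Sorting pairs by their intersection $U$ shows that its limit is at most
$$
\frac{m^K}{K!}\,\mathbf E\Bigl[\mathbf 1\{S\text{ admissible}\}\Bigl(1+\sum_{\emptyset\ne U\subsetneq S}Y_U\Bigr)\Bigr]\le3\mu,
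$$
where $S$ consists of $K$ independent uniform vectors. The retained set converges in total variation to the Poisson sample, which gives the claim. ∎

Now set $m=M-\Lambda\sqrt M$, so that $m\ge M/2$ by (15). Define $t_1$ by
$$
\frac{m^K}{K!}\cdot\frac{t_1^r}{r\beta(r,K/2)}=1.\tag{16}
$$
By (4) and Stirling's formula, $t_1=D_0(M/m)^{2a}e^{O((\log N)/N)}$. Moreover,
$$
a\log\frac Mm\le\frac{C\alpha\Lambda}{\sqrt M}\le C\Lambda\sqrt{\frac pN}\le C\left(\frac1N+w\Lambda^2\right).
$$
Hence
$$
t_1\le D_0\left(1+Cw\Lambda^2+C\,\frac{\log N}N\right).\tag{17}
$$

**Lemma 2** *Suppose $Kw\Lambda^3\le1$. Fix a unit vector $z$, and let $R$ be its squared $K$-term error in a Poisson sample of mean $m$, with $R=1$ if the sample has fewer than $K$ vectors. For $1\le\nu\le\Lambda^{3/2}$,*
$$
\Pr\bigl(R>\nu^{1/r}t_1\bigr)\le e^{-\nu/24}.
$$

*Proof:* Put $t=\nu^{1/r}t_1$, and call $S$ good if $R_S\le t$. Since $r\ge1/2$, (15) and (17) give
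$$
t\le C\Lambda^3w^2,\qquad K^2t\le C\Lambda^{-3}.\tag{18}
$$
In particular $t\le1/2$ and $(1-t)^{K/2}\ge1/2$. By (3) and (16), the expected number of good sets is at least $\nu/2$.

By Lemma 1, it now suffices to show that a set $S$ of $K$ independent uniform vectors, conditioned to be good, is admissible with probability at least $1/2$. This is automatic for $K=1$. Assume $K\ge2$, and work under this conditional law.

Let $U\subset S$ have size $j$ with $0<j<K$, and put $l=K-j$. Projecting onto $V_U^\perp$ shows that
$$
Y_U=\frac{m^l}{l!}F_{r,l/2}(t/R_U).\tag{19}
$$
Before conditioning, the energies of $z$ in $V_U$, $V_S\cap V_U^\perp$ and $V_S^\perp$ have the Dirichlet law with parameters $(j/2,l/2,r)$. Therefore
$$
R_U=R_S+(1-R_S)B_U,\qquad B_U\sim\mathrm{Beta}(l/2,j/2),\tag{20}
$$
with $B_U$ independent of $R_S$. The conditioning does not change the law of $B_U$.

Set $\epsilon=(1-\bar\alpha)/16$, so that $\epsilon\le\gamma/(16a)$. We bound the sum of the $Y_U$ over two ranges of $l$.

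*First range: $l\ge\epsilon K$.* We have $F_{r,l/2}\le F_{r,K/2}$ and $R_U\ge B_U$. So (3), (16) and (19) give
$$
Y_U\le\nu\,\frac{K!}{l!\,m^j}\,B_U^{-r}\le\nu(2p)^jB_U^{-r}.
$$
Choose the exponent $s_U=(1-1/\Lambda)\gamma l/K\in(0,1)$. It satisfies
$$
p^{s_U}\le e\,w^{l/K},\qquad rs_U\le(1-1/\Lambda)\,l/2.
$$
The variable $B_U$ stochastically dominates a $\mathrm{Beta}(l/2,j)$ variable. Hence
$$
\mathbf EB_U^{-rs_U}\le\prod_{i=0}^{j-1}\frac{l/2+i}{l/2-rs_U+i}\le\Lambda^j.
$$
With $\binom Kj\le(eK/j)^j$, we obtain
$$
\sum_{|U|=j}\mathbf EY_U^{s_U}\le\nu\bigl(2e^2\Lambda f(j)\bigr)^j,\qquad f(j)=\frac Kj\,w^{1-j/K}.\tag{21}
$$

The function $f$ is log-convex, so its maximum on $[1,(1-\epsilon)K]$ is at an endpoint.

- At the right endpoint, $f=w^\epsilon/(1-\epsilon)\le\Lambda^{-3}$.
- If $K\ge\Lambda$, then $f(1)\le eKw\le e\Lambda^{-3}$.
- If $2\le K<\Lambda$, then $f(1)\le\Lambda\sqrt w\le\Lambda^{-3}$.

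Summing (21) over the first range therefore gives at most $C\nu\Lambda^{-2}\le C\Lambda^{-1/2}$. Since $Y_U^{s_U}\ge\min(1,Y_U)$, the event $\sum Y_U>1$ implies $\sum Y_U^{s_U}\ge1$. By Markov's inequality, the $Y_U$ in the first range sum to at most $1$ with probability at least $9/10$.

*Second range: $1\le l<\epsilon K$.* Write $\xi=l/K$. We exclude two events.

First, (3) shows that $(t/R_S)^r>20$ has conditional probability at most $1/10$.

Second, the beta tail bound of [2, Lemma 2.2] gives $\Pr(B_U\le v)\le(ev/\xi)^{l/2}$ for $0<v<\xi$. Thus the probability that some $U$ in this range has $B_U<10^{-4}\xi^3$ is at most
$$
\sum_l\left(\frac e\xi\right)^l\bigl(10^{-4}e\,\xi^2\bigr)^{l/2}\le\sum_{l\ge1}\left(\frac{e^{3/2}}{100}\right)^l<\frac1{10}.
$$

Suppose that neither event occurs, and put $c_0=10^{-4}/2$. By (20), $R_U\ge R_S(1+c_0\xi^3/t)$. We also have $F_{r,l/2}\le F_{r,l}$ and
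$$
\frac1{r\beta(r,l)}=\prod_{i=1}^{l-1}\frac{r+i}i\le N^l.
$$
So (3) and (19) give
$$
Y_U\le(MN)^l(t/R_U)^r\le20\,(MN)^l\bigl(1+c_0\xi^3/t\bigr)^{-r}.\tag{22}
$$

We claim that
$$
\log\bigl(1+c_0\xi^3/t\bigr)\ge\xi\Lambda/\epsilon.\tag{23}
$$
If $\xi\ge w^{1/4}$, then $\xi^3/t\ge w^{-5/4}/(C\Lambda^3)$ by (18). The left side of (23) is then at least $\Lambda$, which suffices because $\xi<\epsilon$. If $\xi<w^{1/4}$, then $\xi\Lambda^2\le1$, and (18) gives $\xi^3/t\ge\xi/(K^2t)\ge\xi\Lambda^3/C$. The left side is then at least $\log(1+\xi\Lambda^2)\ge\xi\Lambda^2/2$, which again suffices.

Since $K\le1/w$, we have $\log M=\log K+\Lambda/\gamma\le2\Lambda/\gamma$. Therefore
$$
\frac{r\xi\Lambda}\epsilon=\frac{l\Lambda}{2a\epsilon}\ge\frac{8l\Lambda}\gamma\ge4l\log M.
$$
By (22) and (23), the $Y_U$ in the second range sum to at most
$$
20\sum_{l\ge1}(KMN)^lM^{-4l}\le\frac{20}{M-1}\le1.
$$

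Combining the two ranges, $S$ is admissible with conditional probability at least $7/10$. ∎

*Proof of Theorem:* Suppose first that $Kw\Lambda^3\le1$. Let
$$
W=\min\{(R/t_1)^r,\Lambda^{3/2}\}.
$$
Lemma 2 gives $\mathbf EW^2\le C$, and so $\mathbf EW^{1/r}\le(\mathbf EW^2)^{1/(2r)}\le e^{C/N}$. Since $R\le1$,
$$
\mathbf ER\le t_1e^{C/N}+e^{-\Lambda^{3/2}/24}.
$$

By the Chernoff bound, the sample has more than $M$ vectors with probability at most $e^{M-m}(m/M)^M\le e^{-\Lambda^2/2}$. In that case replace it by any $M$ vectors. Otherwise add arbitrary vectors until there are $M$.

By (15), both $e^{-\Lambda^{3/2}/24}$ and $e^{-\Lambda^2/2}$ are at most $wD_0$. Averaging over $z$ and using (17), we obtain
$$
D^*\le D_0\left(1+Cw\Lambda^2+C\,\frac{\log N}N\right)\qquad\text{if }Kw\Lambda^3\le1.\tag{24}
$$

Now suppose that $Kw\Lambda^3>1$. Let $b=\lceil2Kw\Lambda^3\rceil$ and $k=K/b$, so that
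$$
\frac1{3w\Lambda^3}\le k\le\frac1{2w\Lambda^3}.
$$
Divide each of $N,K,M$ into $b$ integer parts as evenly as possible, listing the larger parts first. This gives triples $(N_i,K_i,M_i)$ with $N_i\le M_i$. We mark their parameters with the subscript $i$.

Each part differs from its average by a relative amount at most $1/k$. Hence $\alpha_i,a_i,\gamma_i,p_i$ are within factors $1+O(1/k)$ of $\alpha,a,\gamma,p$. In particular $\alpha_i\le(1+\bar\alpha)/2$. Since $|a\log\alpha|\le1$ and $a\log(1/p)\le C\Lambda$, it also follows that
$$
\Lambda_i=\Lambda+O(\Lambda/k),\qquad\log D_{0,i}=\log D_0+O(\Lambda/k).
$$

The quantity $\Lambda/k\le3w\Lambda^4$ is small, so $K_iw_i\Lambda_i^3\le1$. Thus (24), with $(1+\bar\alpha)/2$ in place of $\bar\alpha$, applies to every triple. Also $(\log N_i)/N_i\le C\Lambda/k$, because $N_i\ge k/2$ and $\log k\le\Lambda$. Each triple therefore has a frame with error at most $D_0(1+Cw\Lambda^4)$.

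Place these frames in mutually orthogonal subspaces of $\mathbb R^N$, and select $K_i$ vectors from the $i$th. This uses $K$ of $M$ vectors. The normalized error is the average of the block errors with weights $N_i/N$, so $D^*\le D_0(1+Cw\Lambda^4)$. Together with (24), this proves (10). ∎

## C Proof of Theorem 3

*Part (a).* By (14), (ii) implies (iii).

To see that (iii) implies (i), suppose that (i) fails. Along a subsequence, $p$ is bounded below. Since $\alpha\ge p$ and $\rho\le1/p$, a further subsequence has $(\alpha,\rho)$ converging in $(0,1)\times[1,\infty)$. Along it, (7) and (9) give
$$
\liminf D^*/D_{\rm sub}\ge1+2a^{3/2}\sqrt\delta>1,
$$
so (iii) fails.

Finally, assume (i). By (14), it suffices to prove $\limsup D^*/D_0\le1$. Passing to subsequences, we may assume that $w\to w_\infty\in[0,1]$. If $w_\infty=0$, Theorem 2 gives the result.

If $w_\infty>0$, then $p\to0$ forces $\gamma\to0$. Hence $\alpha\to0$ and $D_0\to w_\infty^2$. The case $w_\infty=1$ follows from $D^*\le1$, so suppose $w_\infty<1$ and fix $t\in(w_\infty^2,1)$.

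Divide $\mathbb R^N$ into $K$ orthogonal blocks, each of dimension $n=(1+o(1))/\alpha$. Put $\lfloor1/p\rfloor$ independent uniform vectors in each block. By the definition of $w$ and by (3),
$$
\lfloor1/p\rfloor=e^{n(\log(1/w_\infty)+o(1))},\qquad F_{(n-1)/2,\,1/2}(t)\ge e^{n(\frac12\log t+o(1))}.
$$
The product of these two quantities tends to infinity. Thus, in any given block, the relative one-term error exceeds $t$ with probability $o(1)$. Selecting one vector per block gives $\limsup D^*\le t$. Letting $t\downarrow w_\infty^2$ proves (ii).

*Part (b).* We have $w=\alpha^\gamma\rho^{-\gamma}$. For $N\ge\rho^\gamma$ and $\rho\ge2$, we also have $(\log N)/N\le C\rho^{-\gamma}\log\rho$. The upper bound follows from Theorem 2.

For the lower bound, the inequality $-(1-p)\log(1-p)\le p-p^2/2$ gives
$$
h\le\alpha\log(e/p)-\alpha p/2.
$$
By (6), $\delta\ge D_0e^{ap}$. Then (9) yields
$$
\frac{D^*}{D_0}-1\ge ap+2a^{3/2}\sqrt{D_0}\ge c\left(\rho^{-1}+\rho^{-a}\right)\ge c\,\rho^{-\gamma}.
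$$
This proves (11). ∎
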